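\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,enumitem}
\usepackage[ruled,linesnumbered,noend,vlined]{algorithm2e}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\vphi}{\varphi}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
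\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cycle}{Cycle}

\title[Multilevel Bregman descent with a coarse-level gain]{Multilevel Bregman Proximal Gradient Descent with a Provable Coarse-Level Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The multilevel Bregman proximal gradient method of Elshiaty and Petra converges under a Polyak--\L{}ojasiewicz (PL) condition, with the contraction factor of the single-level method. We show that it can stall at a nonoptimal point without this condition, and we modify its cycle so that the condition is no longer needed and the rate improves. For any number of levels, the new cycle satisfies the sublinear and linear bounds of Bregman gradient descent in expectation, with the relative smoothness constant $L$ replaced by a constant $\Lambda$ that measures only the discrepancies between consecutive levels. Under the PL condition, the exponent of the linear rate gains a factor of order $\log(L/\Lambda)$. A lower bound shows that each term of $\Lambda$ is necessary. For deconvolution of $n$ pixels with a fixed log-Lipschitz point spread function, $\Lambda=O(L/\sqrt n)$ at an expected gradient cost of four fine iterations per cycle.
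\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper concerns multilevel methods for the problem
\begin{equation}\label{eq:problem}
f^{\min}=\inf_{x\in C}f(x)>-\infty,
\end{equation}
with a convex objective $f$ and a closed convex set $C\subseteq\R^n$. In place of a Lipschitz gradient we assume smoothness relative to a reference function $\vphi$, that is, $D_f\le LD_\vphi$ for the associated Bregman divergences. The basic method in this setting is \emph{Bregman proximal gradient descent (BPGD)},
\begin{equation}\label{eq:BPGD}
x_\tau^+=\argmin_{u\in C}\ \tau\la\nabla f(x),u-x\ra+D_\vphi(u,x).
\end{equation}
For $\tau=1/L$ its iterates satisfy $f(x^k)-f(u)\le LD_\vphi(u,x^0)/k$, see \cite{BBT,LFN}.

Imaging problems come with cheap coarse discretizations. Elshiaty and Petra \cite{EP} use them in a multilevel method, ML-BPGD, which alternates coarse corrections with BPGD steps. Their main theorem assumes a Bregman Polyak--\L{}ojasiewicz (PL) condition, recalled below as Assumption~\ref{ass:B}, and states that
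\begin{equation}\label{eq:EP}
f(x^k)-f^{\min}\le(1-r)^k\bigl(f(x^0)-f^{\min}\bigr)-\sum_{j<k}(1-r)^{k-j}\rho^j .
\end{equation}
Here $1-r$ is the contraction factor of single-level BPGD, and the numbers $\rho^j\ge0$ record the descent observed on the coarse levels.

This result leaves two questions open. First, no lower bound on $\rho^j$ is given, so \eqref{eq:EP} does not predict any benefit from the coarse levels, however accurate they are. Second, the PL condition is restrictive. It fails, for example, for the tomography problem in \cite{EP} unless the all-ones image is optimal (Remark~\ref{rem:Bfails}). We ask for a multilevel cycle that converges under convexity alone and whose rate improves with the quality of the hierarchy.

\subsection*{Related work}
Coarse models with first-order coherence go back to Nash \cite{Nash}; box constraints are treated in \cite{GMTW}. For general convex problems with Lipschitz gradients, multilevel methods are known that retain the order of convergence of the underlying fine method \cite{MAGMA,IML,GV}. Actual gains have been proved for subspace corrections with a stable decomposition \cite{TX,CHW} and for schedules that refine the discretization during the run \cite{WWZ}. All these analyses measure smoothness in a norm. Under relative smoothness, the closest work after \cite{EP} that we know of is the multilevel mirror descent method of \cite{LSB}, which again assumes a PL-type inequality.

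Our cycle draws on ideas from other areas. The use of a cheap function whose curvature is similar to that of $f$ is known as statistical preconditioning \cite{DANE,SPAG}. Gradient sliding \cite{Lan,Kovalev,TIGER} counts cheap and expensive gradients separately, for reference functions that are strongly convex in a norm. We split $f$ into a telescoping sum over the levels, as in multilevel Monte Carlo \cite{Giles}. Our elementary step is the Bregman Finito/MISO step of Latafat, Themelis, Ahookhosh and Patrinos \cite{LTAP}, applied to this sum, and its proximal form and its descent property are due to them. Their linear rates require $C=\R^n$ or further regularity of the reference functions. Inner loops of geometrically distributed length are a device of Lei and Jordan \cite{LJ}. Finally, for a single level it is known that the order $1/k$ cannot be improved in general \cite{DTAB}, nor for the entropy on a simplex of large dimension \cite{AO}. A gain therefore has to come from the hierarchy.

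\subsection*{Contribution and organization}
Let $\delta_\ell$ be the relative smoothness constant of the \emph{difference} between the objectives on levels $\ell$ and $\ell+1$; on the coarsest level $\cL$ it is that of the objective itself. Let $M_\ell$ be the expected number of visits to level $\ell$ per cycle. Our cycle uses one fine gradient, and its rate is governed by
\begin{equation}\label{eq:Lambda-intro}
\Lambda=2\delta_0+\frac{2\delta_1}{M_1}+\dots+\frac{2\delta_{\cL-1}}{M_{\cL-1}}+\frac{\delta_\cL}{M_\cL}.
\end{equation}
After the preliminaries in Section~\ref{sec:BPGD}, we prove the following in Section~\ref{sec:ML}.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Without the PL condition, $\E f(x^k)-f(u)\le\Lambda D_\vphi(u,x^0)/k$. Under relative strong convexity or Bregman growth with modulus $\mu$, the rate is $(1+\mu/\Lambda)^{-k}$ (Theorem~\ref{thm:main}). No strong convexity or symmetry of $\vphi$ is needed.
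\item Under the PL condition, a bound of the form \eqref{eq:EP} holds for every realization. In expectation, $(1-r)^k$ improves to $(1-r)^{(J-2)k}$ with $J$ of order $\log(L/\Lambda)$ (Theorem~\ref{thm:PL}).
\item Each term of $\Lambda$ is necessary for every first-order method, and the coefficient $2\delta_0$ is exact (Theorem~\ref{thm:lower}).
\end{enumerate}
These results concern a modified cycle. Some modification is unavoidable, since ML-BPGD itself can fail without the PL condition (Proposition~\ref{prop:stall}). The new cycle has no line search and no coarse correction test, but its length is random. For two levels, (ii) also holds with a fixed length. Section~\ref{sec:app} evaluates $\Lambda$ for deconvolution.

\subsection*{Notation}
We write $X$ for the relative interior of $C$ and $\Delta(x)=f(x)-f^{\min}$. Products, quotients and logarithms of vectors are taken entrywise, $\KL(u,x)=\sum_i\bigl(u_i\ln(u_i/x_i)-u_i+x_i\bigr)$, and $\|A\|_1$ is the largest column sum of a nonnegative matrix $A$.

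\section{Bregman proximal gradient descent}\label{sec:BPGD}

Let $\vphi:\R^n\to(-\infty,\infty]$ be closed, convex and differentiable at every point of $X$, and put $K=C\cap\dom\vphi$. We call a function \emph{regular} if it is finite and convex on $K$ and differentiable at every point of $X$. The objective $f$ is assumed to be regular and, to avoid trivialities, nonconstant on $X$. For a linear combination $g$ of regular functions let
\[
D_g(u,x)=g(u)-g(x)-\la\nabla g(x),u-x\ra,\qquad u\in K,\ x\in X.
\]
Inequalities between divergences are understood on $K\times X$. Expanding the definition gives the three-point identity
\begin{equation}\label{eq:three}
\la\nabla g(z)-\nabla g(y),z-u\ra=D_g(u,z)+D_g(z,y)-D_g(u,y).
\end{equation}

\begin{assumption}[Fine problem]\label{ass:A}
We have $D_f\le LD_\vphi$ for some $L>0$. Whenever $\vphi+\la c,\cdot\ra$ is bounded below on $C$, it has a unique minimizer over $C$, and this minimizer lies in $X$.
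\end{assumption}

This is Assumption~A of \cite{EP}, except that solvability is stated for a general linear term $c$. Solvability holds for the negative entropy and the log-barrier on the orthant or the simplex, and for the Fermi--Dirac entropy and the log-barrier on a box.

\begin{lemma}\label{lem:min}
Let Assumption~\ref{ass:A} hold, let $g$ be regular, and let $G=\vphi+g$ be bounded below on $X$. Then $G$ has a unique minimizer $\bar u$ over $X$, and
\begin{equation}\label{eq:min}
G(u)=G(\bar u)+D_G(u,\bar u)\qquad\text{for all }u\in K.
\end{equation}
\end{lemma}

\begin{proof}
By Fenchel duality \cite[Theorem 31.1]{Rock} there is a vector $c$ with
\[
\inf_XG=\inf_C\bigl(\vphi+\la c,\cdot\ra\bigr)+\inf_X\bigl(g-\la c,\cdot\ra\bigr).
\]
Both terms are finite, and every minimizing sequence of $G$ is minimizing for the first one. The first problem has a unique solution $\bar u\in X$. A closed convex function with a unique minimizer has compact sublevel sets, so every such sequence converges to $\bar u$. By continuity, $\bar u$ is the unique minimizer of $G$ over $X$. Since $\bar u$ is a relative interior point, $\nabla G(\bar u)$ is orthogonal to $C-\bar u$, which is \eqref{eq:min}.
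\end{proof}

\subsection{Properties of BPGD}
For $x\in X$ and $\tau\le1/L$, the objective in \eqref{eq:BPGD} is at least $\tau(f(u)-f(x))$, so Lemma~\ref{lem:min} applies to it. Together with the convexity of $f$, it yields the standard relations \cite{BBT,LFN}
\begin{align}
\tau\la\nabla f(x),x_\tau^+-x\ra+D_\vphi(x_\tau^+,x)&=-D_\vphi(x,x_\tau^+),\label{eq:value}\\
\tau\bigl(f(x_\tau^+)-f(u)\bigr)&\le D_\vphi(u,x)-D_\vphi(u,x_\tau^+),\qquad u\in K.\label{eq:fejer}
\end{align}
The hypothesis behind \eqref{eq:EP} originates in \cite{BBCTW}.

\begin{assumption}[PL condition]\label{ass:B}
There are $\eta>0$ and a positive function $\theta$ such that $D_\vphi(x,x_\tau^+)\ge\theta(\tau)D_\vphi(x,x_1^+)$ and $D_\vphi(x,x_1^+)\ge\eta\Delta(x)$ for all $x\in X$.
\end{assumption}

Put $r(\tau)=\theta(\tau)\eta/\tau$; this is the constant $r$ in \eqref{eq:EP}. We use Assumption~\ref{ass:B} only through the following consequence of \eqref{eq:value}:
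\begin{equation}\label{eq:PL}
\min_{u\in X}\Bigl\{\Delta(x)+\la\nabla f(x),u-x\ra+\tfrac1\tau D_\vphi(u,x)\Bigr\}\le\bigl(1-r(\tau)\bigr)\Delta(x).
\end{equation}
For $\tau\le1/L$ the left side is nonnegative, so $r(\tau)\le1$.

\begin{remark}\label{rem:Bfails}
Let $C=[0,1]^n$, let $\vphi$ be the Fermi--Dirac entropy, and suppose that $\nabla f$ is bounded near a vertex $v$. Since $\nabla\vphi(x_1^+)=\nabla\vphi(x)-\nabla f(x)$, we have $x_1^+\to v$ as $x\to v$. Hence $D_\vphi(x,x_1^+)\le\la\nabla f(x),x-x_1^+\ra\to0$, and Assumption~\ref{ass:B} forces $v$ to be optimal. This applies to the tomography objective $\KL(Ax,b)$ with $v=(1,\dots,1)$. It is an instance of the spurious stationarity studied in \cite{CLS}.
\end{remark}

\section{Proximal multilevel Bregman gradient descent}\label{sec:ML}

\subsection{Overview of ML-BPGD}
Let $f_H$ be a coarse objective, $R$ a restriction and $P=R^\top$. At the iterate $x^k$, the two-level method of \cite{EP} forms Nash's model
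\begin{equation}\label{eq:nash}
\psi^k(w)=f_H(w)+\la R\nabla f(x^k)-\nabla f_H(Rx^k),w-Rx^k\ra
\end{equation}
on a convex set $C_H^k$ with $x^k+P(C_H^k-Rx^k)\subseteq C$. Starting from $Rx^k$, it takes $m$ BPGD steps with reference function $\vphi_H$ and step size $\tau_H$, and arrives at a point $w$. An Armijo search along $P(w-Rx^k)$ and one fine BPGD step complete the iteration. The coarse level is used when
\begin{equation}\label{eq:trigger}
\Bigl|\min_{w\in C_H^k}\la R\nabla f(x^k),w-Rx^k\ra\Bigr|\ge\kappa\Bigl|\min_{u\in C}\la\nabla f(x^k),u-x^k\ra\Bigr|\ge\epsilon
\end{equation}
and $D_\vphi(x^k,\tilde x)\ge\epsilon_x$, where $\tilde x$ is the last iterate at which it was used.

A coarse correction decreases $f$, but it may push a coordinate towards the wrong face of $C$ faster than the fine step pulls it back. This can happen even with an exact coarse objective.

\begin{proposition}[ML-BPGD can stall]\label{prop:stall}
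There is a linear problem on $[0,1]^3$ with $f=f_H\circ R$ and log-barriers on both levels that satisfies all hypotheses of the convergence theorem of \cite{EP} except Assumption~\ref{ass:B}, and for which the ML-BPGD iterates satisfy $\Delta(x^k)>1$ for all $k$.
\end{proposition}

\begin{proof}
Take
\[
f(x)=2x_1-x_2,\qquad Rx=(x_1+x_2,\,x_2),\qquad f_H(w)=2w_1-3w_2,
\]
with $\vphi(x)=-\sum_i\ln(x_i(1-x_i))$ and $\vphi_H(w)=-\ln w_1-\ln w_2$. Both objectives are linear, so $\tau=\tau_H=1$ is admissible. Let $m=1$, $\kappa=0.49$, $\epsilon=10^{-3}$, $\epsilon_x=0.1$, and start the Armijo search at step length $1$. Suppose that
\begin{equation}\label{eq:invariant}
x^k=(a,b,\tfrac12),\qquad0<a\le0.01,\qquad0<b\le a^2.
\end{equation}
The coarse box of \cite{GMTW,EP} is then
\[
C_H^k=Rx^k+\bigl[-\tfrac b2,\tfrac{1-a}2\bigr]\times\bigl[-\tfrac b2,\tfrac{1-b}2\bigr],
\]
and $\nabla\psi^k\equiv(1,-1)$. The two absolute values in \eqref{eq:trigger} equal $\frac12$ and $\Delta(x^k)=1+2a-b\in(1,1.02]$, so \eqref{eq:trigger} holds.

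Without the box, the coarse step would decrease $w_1=a+b$ by $w_1^2/(1+w_1)\ge b/2$ and increase $w_2=b$ by $b^2/(1-b)$. The subproblem is separable, so the first change is clipped to $b/2$. The Armijo search accepts the full step because $f$ is linear. This gives
\[
z=\Bigl(a-\frac b2,\ \frac b2+\frac{b^2}{1-b},\ \frac12\Bigr).
\]
The fine step adds $\partial_if$ to $1/z_i-1/(1-z_i)$. Its result $(a',b',\frac12)$ therefore satisfies $0\le1/a'-1/z_1\le2$ and $0\le1/z_2-1/b'\le1$. It follows that $0.97a\le a'\le a$ and $b'\le0.51b\le(a')^2$, so \eqref{eq:invariant} persists. Moreover, with $t=b'/b\le0.51$,
\[
D_\vphi(x^{k+1},x^k)\ge t-1-\ln t>\epsilon_x .
\]
If $x^0$ satisfies \eqref{eq:invariant}, then by induction every iteration uses the coarse level and every iterate satisfies \eqref{eq:invariant}.
\end{proof}

\subsection{The two-level cycle}
We replace \eqref{eq:nash} by
\begin{equation}\label{eq:twolevel}
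f_H(Ru)+\la\nabla f(x^k)-P\nabla f_H(Rx^k),u-x^k\ra+\delta_0D_\vphi(u,x^k),\qquad u\in C.
\end{equation}
Its gradient at $x^k$ is $\nabla f(x^k)$. If $RP=I$ and $u=x^k+P(w-Rx^k)$, the first two terms equal $\psi^k(w)$. We do not confine $u$ to this affine space, however, and we add a proximal term that dominates the linearization error of $f-f_H\circ R$.

The two-level cycle performs a random number of coarse steps on \eqref{eq:twolevel}, with mean $m$, and accepts the result as $x^{k+1}$. Each step linearizes $f_H$ and keeps the other two terms. If $f_H\circ R$ is $L_H$-smooth relative to $\vphi$, the constant \eqref{eq:Lambda-intro} becomes $\Lambda=2\delta_0+L_H/m$. For $L_H\approx L$, the guarantee for one cycle is thus comparable to that for $m$ fine BPGD steps, as long as $m\lesssim L/\delta_0$.

\subsection{The multilevel cycle}

\subsubsection{Coarse models}
Let $f_\ell$ be objectives on $\R^{n_\ell}$ for $\ell=0,\dots,\cL$, with $f_0=f$. Let $R_\ell:\R^{n_\ell}\to\R^{n_{\ell+1}}$ be linear, and put
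\[
P_\ell=R_\ell^\top,\qquad Q_\ell=R_{\ell-1}\cdots R_0,\qquad F_\ell=f_\ell\circ Q_\ell,
\]
with $Q_0=I$ and $F_{\cL+1}=0$.

\begin{assumption}[Hierarchy]\label{ass:C}
The functions $F_\ell$ are regular. There are regular functions $\Phi_0=\vphi,\Phi_1,\dots,\Phi_\cL$ with $D_{\Phi_\ell}\le D_\vphi$, and constants $\delta_\ell>0$, such that
\[
|D_{F_\ell}-D_{F_{\ell+1}}|\le\delta_\ell D_{\Phi_\ell},\qquad\ell=0,\dots,\cL.
\]
\end{assumption}

\begin{remark}\label{rem:free}
Assumption~\ref{ass:C} takes the place of the coarse-level assumptions in \cite{EP}. It does not require the coarse objectives to approximate $f$. If each $F_\ell$ is $L_\ell$-smooth relative to $\vphi$, it holds with $\Phi_\ell=\vphi$ and $\delta_\ell=\max\{L_\ell,L_{\ell+1}\}$, where $L_{\cL+1}=0$. An accurate hierarchy merely permits smaller constants. Coarse reference functions $\vphi_\ell$ enter through the choice $\Phi_\ell=\vphi_\ell\circ Q_\ell$.
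\end{remark}

Put $\lambda_\ell=2\delta_\ell$ for $\ell<\cL$ and $\lambda_\cL=\delta_\cL$. By Assumption~\ref{ass:C} and the convexity of $F_\cL$,
\begin{equation}\label{eq:omega}
\omega_\ell:=\delta_\ell\Phi_\ell-F_\ell+F_{\ell+1}\qquad\text{satisfies}\qquad0\le D_{\omega_\ell}\le\lambda_\ell D_\vphi .
\end{equation}
Each level keeps an \emph{anchor} $y_\ell\in X$ at which $F_\ell-F_{\ell+1}$ is linearized. For $y=(y_0,\dots,y_\cL)$, the model on level $\ell$ is
\begin{equation}\label{eq:G}
G_\ell(u;y)=f(u)+\sum_{j<\ell}D_{\omega_j}(u,y_j),\qquad\ell=0,\dots,\cL+1.
\end{equation}
It depends only on $y_0,\dots,y_{\ell-1}$. Thus $G_0=f$, and $G_1$ is \eqref{eq:twolevel} up to a constant. Since $f=\sum_\ell(F_\ell-F_{\ell+1})$, the last model $S=G_{\cL+1}$ has the form
\begin{equation}\label{eq:S}
S(u;y)=\mathrm{const}+\sum_{\ell=0}^{\cL}\bigl(\la v_\ell,Q_\ell u\ra+\delta_\ell D_{\Phi_\ell}(u,y_\ell)\bigr),
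\end{equation}
where $v_\ell=\nabla f_\ell(Q_\ell y_\ell)-P_\ell\nabla f_{\ell+1}(Q_{\ell+1}y_\ell)$ and the second term is absent for $\ell=\cL$. As $S\ge f^{\min}$, Lemma~\ref{lem:min} applied to $S/\delta_0$ provides a unique minimizer $T(y)\in X$. If all $\Phi_\ell$ equal $\vphi$, computing $T(y)$ amounts to one BPGD subproblem.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwProg{Fn}{function}{}{}
\caption{Proximal multilevel BPGD}\label{alg}
\textbf{input:} $x^0\in X$ and mean loop lengths $m_1,\dots,m_\cL\ge1$\;
\lFor{$k=0,1,2,\dots$}{$x^{k+1}=\Cycle_0(x^k)$}
\Fn{$\Cycle_\ell(y_0,\dots,y_\ell)$}{
\lIf{$\ell=\cL$}{\Return $T(y_0,\dots,y_\cL)$}
draw $N$ independently with $\mathbb P(N=i)=p(1-p)^{i-1}$, $i\ge1$, where $p=1/m_{\ell+1}$\;
$z^0=y_\ell$\;
\lFor{$i=1,\dots,N$}{$z^i=\Cycle_{\ell+1}(y_0,\dots,y_\ell,z^{i-1})$}
\Return $z^N$\;
}
\end{algorithm}

One cycle of Algorithm~\ref{alg} visits level $\ell$ on average $M_\ell=m_1\cdots m_\ell$ times, with $M_0=1$. Each visit costs one gradient of $f_\ell$, because the gradient of $f_{\ell+1}$ in $v_\ell$ is shared with the first subcall. In particular, a cycle evaluates $\nabla f$ exactly once. We set
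\[
\Lambda=\sum_{\ell=0}^\cL\frac{\lambda_\ell}{M_\ell},\qquad\bar L=\sum_{\ell=0}^\cL\delta_\ell,\qquad\Psi=\sum_{\ell=0}^\cL\delta_\ell\Phi_\ell .
\]
Note that $D_f\le D_\Psi\le\bar LD_\vphi$. Hence $\bar L$ is itself a relative smoothness constant of $f$, and $1/\bar L$ is an admissible BPGD step size.

\subsubsection{Transfer operators}
Algorithm~\ref{alg} is written in fine variables. For the entropy it can be run in coarse variables, with a multiplicative prolongation. The computation is the chain rule for nested entropies, cf.\ \cite{MMRZ}. We call $R_\ell$ an \emph{aggregation} if it sums the coordinates over the blocks of a partition.

\begin{proposition}\label{prop:entropy}
Let $C$ be the orthant or the simplex, let the $R_\ell$ be aggregations, and let $\Phi_\ell=\vphi_\ell\circ Q_\ell$, where $\vphi_\ell$ is the negative entropy on $\R^{n_\ell}$. Then $D_{\Phi_{\ell+1}}\le D_{\Phi_\ell}\le D_\vphi$. With $s_\ell=\delta_0+\dots+\delta_\ell$, define $p_\ell\in\R^{n_\ell}$ by
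\[
s_\ell\ln p_\ell=s_{\ell-1}\ln(R_{\ell-1}p_{\ell-1})+\delta_\ell\ln(Q_\ell y_\ell)-v_\ell,
\]
where the first term on the right is absent for $\ell=0$. Then the vectors $u_\ell=Q_\ell T(y)$ are given by $u_\cL=p_\cL$, normalized to sum one in the simplex case, and
\begin{equation}\label{eq:prolong}
u_\ell=p_\ell\cdot P_\ell\Bigl(\frac{u_{\ell+1}}{R_\ell p_\ell}\Bigr),\qquad\ell<\cL.
\end{equation}
Consequently, a visit to level $\ell$ needs $O(n_\ell)$ operations besides its gradient and its subcalls.
\end{proposition}

\begin{proof}
For an aggregation $R$, direct expansion gives
\[
\KL(w,p)=\KL(Rw,Rp)+\KL\bigl(w,\ p\cdot R^\top(Rw/Rp)\bigr).
\]
This implies the first claim. By the definition of $p_\ell$, the function
\[
w\mapsto s_{\ell-1}\KL(w,R_{\ell-1}p_{\ell-1})+\la v_\ell,w\ra+\delta_\ell\KL(w,Q_\ell y_\ell)
\]
equals $s_\ell\KL(w,p_\ell)$ up to a constant. Applying the two identities alternately to \eqref{eq:S} yields
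\[
S(u;y)=\mathrm{const}+s_\cL\KL(Q_\cL u,p_\cL)+\sum_{\ell<\cL}s_\ell\KL\Bigl(Q_\ell u,\ p_\ell\cdot P_\ell\frac{Q_{\ell+1}u}{R_\ell p_\ell}\Bigr).
\]
The stated vectors satisfy $R_\ell u_\ell=u_{\ell+1}$ and minimize all terms at once. Finally, $p_\ell$ stays fixed during a call of $\Cycle_\ell$, and the output $Z$ of the call is a value of $T$ with the given anchors $y_0,\dots,y_\ell$. The call therefore only needs to receive $Q_\ell y_\ell$ and $R_{\ell-1}p_{\ell-1}$, and it obtains $Q_\ell Z$ from its last subcall by \eqref{eq:prolong}.
\end{proof}

\subsubsection{Descent properties}
From now on Assumptions~\ref{ass:A} and~\ref{ass:C} are in force. Our first estimate holds for any choice of loop lengths. Its proof follows the descent argument of \cite{LTAP}.

\begin{lemma}[Sufficient descent]\label{lem:descent}
Let $u^1,\dots,u^\nu=x^{k+1}$ be the successive values of $T$ computed in $\Cycle_0(x^k)$, and let $\rho^k=\sum_{t<\nu}D_\Psi(u^t,u^{t+1})\ge0$. Then
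\[
f(x^{k+1})\le\min_{u\in X}\bigl\{f(x^k)+\la\nabla f(x^k),u-x^k\ra+\bar LD_\vphi(u,x^k)\bigr\}-\rho^k\le f(x^k).
\]
\end{lemma}

\begin{proof}
Write $u^t=T(y^t)$. The tuple $y^{t+1}$ arises from $y^t$ by overwriting some anchors with $u^t$. Hence $S(u^t;y^{t+1})\le S(u^t;y^t)$ by \eqref{eq:omega} and \eqref{eq:G}, and \eqref{eq:min} gives
\[
S(u^{t+1};y^{t+1})\le S(u^t;y^t)-D_\Psi(u^t,u^{t+1}).
\]
Thus $f(x^{k+1})\le S(u^\nu;y^\nu)\le\min_uS(u;y^1)-\rho^k$. All anchors in $y^1$ equal $x^k$, so $S(u;y^1)=f(x^k)+\la\nabla f(x^k),u-x^k\ra+D_\Psi(u,x^k)$. It remains to use $D_\Psi\le\bar LD_\vphi$.
\end{proof}

The next lemma is the core of the analysis. In expectation, each call satisfies the inequality of an \emph{exact} Bregman proximal point step on its model. The reference function of this step is defined by
\[
\Omega_\cL=\omega_\cL,\qquad\Omega_\ell=\omega_\ell+\frac{\Omega_{\ell+1}}{m_{\ell+1}},
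\]
and does not depend on the anchors. For $\Omega:=\Omega_0=\sum_\ell\omega_\ell/M_\ell$, \eqref{eq:omega} gives
\begin{equation}\label{eq:Omega}
0\le D_\Omega\le\Lambda D_\vphi .
\end{equation}

\begin{lemma}[Proximal point inequality]\label{lem:key}
Fix $y_0,\dots,y_\ell\in X$ and let $Z=\Cycle_\ell(y_0,\dots,y_\ell)$. Then, for every $u\in K$,
\begin{equation}\label{eq:key}
\E\bigl[\la\nabla G_\ell(Z),Z-u\ra+D_{\Omega_\ell}(u,Z)\bigr]\le D_{\Omega_\ell}(u,y_\ell).
\end{equation}
\end{lemma}

\begin{proof}
The given anchors determine $G_\ell$ and $G_{\ell+1}$. Both functions have nonnegative Bregman divergences and are at least $f^{\min}$. Therefore
\begin{equation}\label{eq:below}
\la\nabla G_j(z),z-u\ra\ge G_j(z)-G_j(u)\ge f^{\min}-G_j(u),\qquad j\in\{\ell,\ell+1\},
\end{equation}
and all expectations below are well defined. By \eqref{eq:three} and $D_{\omega_\ell}(Z,y_\ell)\ge0$,
\begin{equation}\label{eq:shift}
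\la\nabla G_\ell(Z),Z-u\ra+D_{\omega_\ell}(u,Z)\le\la\nabla G_{\ell+1}(Z),Z-u\ra+D_{\omega_\ell}(u,y_\ell).
\end{equation}
We use downward induction on $\ell$. If $\ell=\cL$, then $Z\in X$ minimizes $G_{\cL+1}$. The inner product on the right of \eqref{eq:shift} vanishes, and \eqref{eq:key} follows.

Let $\ell<\cL$. Continue the inner loop indefinitely. This produces a sequence $(z^i)_{i\ge0}$ that is independent of $N$ and satisfies $Z=z^N$. Put
\[
a_i=\E\la\nabla G_{\ell+1}(z^i),z^i-u\ra,\qquad b_i=\E D_{\Omega_{\ell+1}}(u,z^i)\ge0 .
\]
The induction hypothesis, applied conditionally on $z^{i-1}$, gives $a_i+b_i\le b_{i-1}$ for $i\ge1$. The $a_i$ are uniformly bounded below by \eqref{eq:below}. Hence $a_i$ and $b_i$ are finite and grow at most linearly in $i$.

Let $p=1/m_{\ell+1}$ and $\pi_i=p(1-p)^{i-1}$. We multiply the $i$th inequality by $\pi_i$ and sum over $i\ge1$; all series converge absolutely. Since
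\[
\sum_{i\ge1}\pi_ib_{i-1}=pb_0+(1-p)\sum_{i\ge1}\pi_ib_i,
\]
we obtain $\sum_{i\ge1}\pi_i(a_i+pb_i)\le pb_0$. This says that
\[
\E\bigl[\la\nabla G_{\ell+1}(Z),Z-u\ra+pD_{\Omega_{\ell+1}}(u,Z)\bigr]\le pD_{\Omega_{\ell+1}}(u,y_\ell).
\]
Combining this with \eqref{eq:shift} and $\Omega_\ell=\omega_\ell+p\Omega_{\ell+1}$ proves \eqref{eq:key}.
\end{proof}

\subsubsection{Convergence}
Our main result does not use Assumption~\ref{ass:B}. Let $X^*$ be the set of minimizers of $f$ that lie in $K$, and let $\dist(x)=\inf_{u\in X^*}D_\vphi(u,x)$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:A} and~\ref{ass:C} hold. The values $f(x^k)$ generated by Algorithm~\ref{alg} are nonincreasing and converge almost surely to $f^{\min}$. Moreover:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For all $u\in K$ and $k\ge1$,
\begin{equation}\label{eq:sublinear}
\E f(x^k)-f(u)\le\frac{\Lambda\,D_\vphi(u,x^0)}k .
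\end{equation}
\item Suppose that $X^*\ne\emptyset$ and that, for some $\mu>0$,
\begin{equation}\label{eq:growth}
\la\nabla f(x),x-u\ra\ge\mu\dist(x)
\end{equation}
for all $u\in X^*$ and all $x\in X$ with $f(x)\le f(x^0)$. Then, for all $k\ge0$,
\[
\E f(x^{k+1})-f^{\min}\le\Lambda\Bigl(1+\frac\mu\Lambda\Bigr)^{-k}\dist(x^0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Monotonicity is part of Lemma~\ref{lem:descent}. Lemma~\ref{lem:key} with $\ell=0$ reads
\begin{equation}\label{eq:outer}
\E\bigl[\la\nabla f(x^{k+1}),x^{k+1}-u\ra+D_\Omega(u,x^{k+1})\,\big|\,x^k\bigr]\le D_\Omega(u,x^k).
\end{equation}
By convexity, the inner product is at least $f(x^{k+1})-f(u)$. Taking expectations and summing, we get
\[
k\bigl(\E f(x^k)-f(u)\bigr)\le\sum_{j=1}^k\bigl(\E f(x^j)-f(u)\bigr)\le D_\Omega(u,x^0),
\]
and \eqref{eq:Omega} gives (i). Since $\inf_Kf=f^{\min}$, it follows that $\E\Delta(x^k)\to0$. The nonnegative, nonincreasing sequence $\Delta(x^k)$ thus tends to zero almost surely.

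For (ii), let $V(x)=\inf_{u\in X^*}D_\Omega(u,x)$, so that $0\le V\le\Lambda\dist$. For $u\in X^*$, the inner product in \eqref{eq:outer} is at least $(\mu/\Lambda)V(x^{k+1})$, and it is also at least $\Delta(x^{k+1})$. Taking the infimum over $u\in X^*$ and then expectations yields
\[
(1+\mu/\Lambda)\,\E V(x^{k+1})\le\E V(x^k),\qquad\E\Delta(x^{k+1})\le\E V(x^k).
\]
These two inequalities imply (ii).
\end{proof}

For $u\in X^*$ we have $\la\nabla f(x),x-u\ra=\Delta(x)+D_f(u,x)$. Hence \eqref{eq:growth} follows from relative strong convexity, $D_f\ge\mu D_\vphi$, and also from the Bregman growth condition $\Delta\ge\mu\dist$ of \cite{ZDGP}. See \cite{CDFS} for a related restricted condition in the single-level case.

We now return to the PL condition and sharpen \eqref{eq:EP}.

\begin{theorem}\label{thm:PL}
Let Assumptions~\ref{ass:A}, \ref{ass:B} and~\ref{ass:C} hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
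\item With $r=r(1/\bar L)$ and $\rho^j$ from Lemma~\ref{lem:descent}, every realization satisfies
\[
\Delta(x^k)\le(1-r)^k\Delta(x^0)-\sum_{j<k}(1-r)^{k-1-j}\rho^j .
\]
\item Let $\frac1{2L}\le\tau<\frac1L$, $r=\min\{r(\tau),\frac13\}$ and $\gamma=(1-\tau L)^{-1}$. If $J:=\lfloor\log_\gamma(1+L/\Lambda)\rfloor\ge3$, then
\[
\E\Delta(x^k)\le(1-r)^{(J-2)k}\Delta(x^0).
\]
\item Suppose in addition that, for some $\alpha>0$, we have $\alpha D_\vphi(u,x)\le D_\vphi(x,u)$ for all $u,x\in X$ with $f(u),f(x)\le f(x^0)$. Let $\tau\le1/L$ and $I=\lfloor\alpha/(2\tau\Lambda)\rfloor$. Then
\[
\E\Delta(x^k)\le\Bigl(\frac{1+(1-r(\tau))^I}2\Bigr)^k\Delta(x^0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:descent} and \eqref{eq:PL} give $\Delta(x^{k+1})\le(1-r)\Delta(x^k)-\rho^k$, which proves (i). For the other two parts, \eqref{eq:outer} and \eqref{eq:Omega} imply
\begin{equation}\label{eq:envelope}
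\E\bigl[\Delta(x^{k+1})\,\big|\,x^k=x\bigr]\le\inf_{u\in X}\bigl\{\Delta(u)+\Lambda D_\vphi(u,x)\bigr\}.
\end{equation}
It suffices to bound the right side by the asserted multiple of $\Delta(x)$.

(ii) We apply the PL condition at $J$ points of the proximal path that starts at $x$. For $t\ge0$, Lemma~\ref{lem:min} shows that $t\Delta+D_\vphi(\cdot,x)$ has a minimizer $u(t)\in X$. Denote the minimal value by $\Theta(t)$. Then $u(0)=x$, $\Theta(0)=0$, and
\begin{equation}\label{eq:path}
t\Delta(u)+D_\vphi(u,x)=\Theta(t)+D_{\vphi+tf}(u,u(t)).
\end{equation}
Put $t_j=(\gamma^j-1)/L$, $u_j=u(t_j)$ and $\sigma_j=t_j-t_{j-1}$. Since $\gamma-1=\gamma\tau L$, we have $\sigma_j=\tau\gamma^j$ and $1+t_jL=\sigma_j/\tau$. Add $\sigma_j\Delta(u)$ to \eqref{eq:path} with $t=t_{j-1}$, and use $D_{\vphi+t_jf}\le(1+t_jL)D_\vphi$. This gives
\begin{multline*}
t_j\Delta(u)+D_\vphi(u,x)\\
\le\Theta(t_{j-1})+\sigma_j\Bigl(\Delta(u_{j-1})+\la\nabla f(u_{j-1}),u-u_{j-1}\ra+\tfrac1\tau D_\vphi(u,u_{j-1})\Bigr).
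\end{multline*}
Minimizing over $u$ and using \eqref{eq:PL}, we obtain the second inequality in
\[
\sigma_j\Delta(u_j)\le\Theta(t_j)-\Theta(t_{j-1})\le\sigma_j(1-r)\Delta(u_{j-1}).
\]
The first one holds because $u_j$ competes in the minimum that defines $\Theta(t_{j-1})$. It follows that $\Delta(u_j)\le(1-r)^j\Delta(x)$, and then that
\[
\Theta(t_J)\le\tau\sum_{j=1}^J\gamma^j(1-r)^j\Delta(x).
\]
We sum this geometric series and use $\tau L\ge\frac12$, as well as $(1-r)^3\le1-2r$ for $r\le\frac13$:
\[
\frac{\Theta(t_J)}{t_J}\le\frac{\tau L(1-r)}{\tau L-r}\cdot\frac{\gamma^J(1-r)^J-1}{\gamma^J-1}\,\Delta(x)\le\frac{(1-r)^{J+1}}{1-2r}\Delta(x)\le(1-r)^{J-2}\Delta(x).
\]
By the choice of $J$ we have $\Lambda\le1/t_J$, so the right side of \eqref{eq:envelope} is at most $\Theta(t_J)/t_J$.

(iii) Let $w$ be the result of $I$ BPGD steps with step size $\tau$, started at $x$. Then $\Delta(w)\le(1-r(\tau))^I\Delta(x)$ by \eqref{eq:PL}. Sum \eqref{eq:fejer} along these steps, with the starting point $x$ as the comparison point. Since the function values decrease, this gives $D_\vphi(x,w)\le I\tau(f(x)-f(w))$. Hence $\Lambda D_\vphi(w,x)\le\frac12(\Delta(x)-\Delta(w))$, and we take $u=w$ in \eqref{eq:envelope}.
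\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=3pt]
\item (\textbf{Comparison with \eqref{eq:EP}}) Multiply the coarse objectives in Remark~\ref{rem:free} by a small $t>0$. Then one can take $\bar L=L+O(t)$. Part (i) thus recovers the contraction factor of \eqref{eq:EP} for every $\tau<1/L$, even for a poor hierarchy. For an accurate one, part (ii) with $\tau=1/(2L)$ multiplies the exponent by $\lfloor\log_2(1+L/\Lambda)\rfloor-2$.

\item (\textbf{Two levels without randomization}) Let $\cL=1$, let $m_1$ be an integer, and fix $N=m_1$. Lemma~\ref{lem:key} on level $1$ and \eqref{eq:below} give
\[
G_1(z^i)-G_1(u)\le D_{\omega_1}(u,z^{i-1})-D_{\omega_1}(u,z^i).
\]
The choice $u=z^{i-1}$ shows that $G_1(z^i)$ is nonincreasing. Summation then yields
\[
f(x^{k+1})\le G_1(z^N)\le G_1(u)+\tfrac1{m_1}D_{\omega_1}(u,x^k)\le f(u)+\Lambda D_\vphi(u,x^k).
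\]
This is \eqref{eq:envelope}. Hence all of Theorem~\ref{thm:PL} holds deterministically in this case.

\item (\textbf{The logarithm in (ii) is necessary for this cycle}) Let $n=1$ and $0<a<1$. Let $f=\vphi$, where the conjugate $\vphi^*$ is even and $(\vphi^*)''(s)=\min\{1,|s|^{a-2}\}$, and let $C$ be the closure of $\dom\vphi$. With $\xi=\vphi'(x)$,
\[
D_\vphi(x,x_1^+)=\Delta(x)=\int_0^{|\xi|}s\,(\vphi^*)''(s)\,ds\le\frac{\xi^2(\vphi^*)''(\xi)}a,
\]
while $D_\vphi(x,x_\tau^+)=D_{\vphi^*}((1-\tau)\xi,\xi)\ge\frac12\min\{\tau,1\}^2\xi^2(\vphi^*)''(\xi)$. So $L=1$, and Assumption~\ref{ass:B} holds with $r=r(\frac12)=a/4$. Take $\cL=1$, $F_1=\Phi_1=\vphi$, $\delta_1=1$ and $\delta_0=1/m_1$, so that $\Lambda=3/m_1$. A cycle maps $\xi$ to $\xi/(1+m_1)$. As $\xi\to\infty$, its contraction factor tends to $(1+3L/\Lambda)^{-4r}$.
\end{enumerate}
\end{remark}

\subsection{Optimality of the rate}
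We show that no method can dispense with any term of $\Lambda$ in a dimension-free bound. A \emph{query} to level $j$ returns the value and gradient of $f_j$ at a point of $Q_jC$. The method may be randomized. It knows $C$, the reference functions and the transfer operators, and its other computations are unrestricted. For a single level, lower bounds of order $1/N$ are due to \cite{DTAB,AO}. The comparison with a truncated oracle in the proof is a standard technique, cf.\ \cite{WS}.

\begin{theorem}\label{thm:lower}
Fix $0<\delta_0\le\dots\le\delta_\cL$, a level $\ell$, an integer $N\ge1$ and $\varepsilon\in(0,1)$. In the setting of Proposition~\ref{prop:entropy}, on a simplex with barycenter $x^0$, there is a finite family of hierarchies $(f_0,\dots,f_\cL)$ with the following properties. Each member satisfies Assumptions~\ref{ass:A} and~\ref{ass:C} with the given $\delta_j$ and has a minimizer $x^*\neq x^0$. For every method that makes at most $N$ queries to the levels $0,\dots,\ell$, and any number of queries to coarser levels, there is a member on which its output $\hat x\in C$ satisfies
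\[
\E f(\hat x)-f^{\min}\ge(1-\varepsilon)\frac{\lambda_\ell\,D_\vphi(x^*,x^0)}N .
\]
If $N$ only bounds the expected number of these queries, the same statement holds with an additional factor $\frac14$.
\end{theorem}

\begin{proof}
\emph{The family.} Let $q\ge3$ and $W$ be large integers, and put $d=Nq+1$ and $\zeta=W^{1-q}$. Index the coordinates of the coarsest level by the words of length $d$ over $\{1,\dots,W\}$. Let $n_j=2n_{j+1}$, and let each $R_j$ sum pairs. For a probability vector $w\in\R^{n_\cL}$ and a word $v$ of length at most $d$, write $w(v)$ for the mass of the words with prefix $v$. Define the nonnegative convex $C^1$ function
\[
\phi(s)=0\quad(s\le\zeta),\qquad\phi(s)=s\ln(s/\zeta)-s+\zeta\quad(s>\zeta).
\]
For a word $z$ of length $d$, let $\mathcal S(z)$ consist of the words $z_1\cdots z_{t-1}c$ with $1\le t\le d$ and $c\ne z_t$, and put
\[
g_z(w)=\sum_{v\in\mathcal S(z)}\phi(w(v)).
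\]
Every word of length $d$ other than $z$ has exactly one prefix in $\mathcal S(z)$, and $z$ has none. The function $s\ln s-\phi(s)$ is convex, since its derivative is $1+\ln\min\{s,\zeta\}$. Aggregation does not increase $\KL$, so $0\le D_{g_z}\le\KL$.

Choose the $f_j$, as functions of the coarsest variables, such that
\[
F_j=\lambda_\ell\,g_z\circ Q_\cL\quad(j\le\ell),\qquad F_j=\delta_\ell\,\vphi_\cL\circ Q_\cL\quad(\ell<j\le\cL).
\]
The difference $F_j-F_{j+1}$ vanishes unless $j\in\{\ell,\cL\}$. In these two cases its divergence is at most $\delta_\ell D_{\Phi_\cL}\le\delta_jD_{\Phi_j}$ in absolute value. Thus the assumptions hold, and the levels $j>\ell$ do not depend on $z$. The uniform distribution $x^*$ on the fine coordinates belonging to $z$ satisfies $f(x^*)=0=f^{\min}$ and $D_\vphi(x^*,x^0)=d\ln W$.

Let $\sigma=1-w(z)$. From $\phi(s)\ge s\ln(s/\zeta)-s$, $|\mathcal S(z)|\le dW$ and Jensen's inequality we obtain
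\begin{equation}\label{eq:hard}
g_z(w)\ge\sigma\ln\frac\sigma{dW\zeta}-\sigma\ge\beta\bigl(1-w(z)\bigr)-1,\qquad\beta=(q-2)\ln W-\ln d,
\end{equation}
where $\beta>0$ for large $W$.

\emph{The information in a query.} Let $g_z^t$ be the part of the sum $g_z$ that belongs to words of length at most $t$. It depends only on $z_1,\dots,z_t$. If $w(z_1\cdots z_t)\le\zeta$, then $g_z$ and $g_z^t$ have the same value and gradient at $w$.

Draw $z$ uniformly. Simulate the method with the same random seed, but answer its $i$th counted query with $g_z^{iq}$ in place of $g_z$. Let $w^i$ be the $i$th simulated query point, restricted to the coarsest level. It depends only on the seed and on $z_1,\dots,z_{(i-1)q}$. Hence $\E\,w^i(z_1\cdots z_{iq})\le W^{-q}$, and by Markov's inequality this mass exceeds $\zeta$ with probability at most $1/W$. The simulated and the true run therefore coincide with probability at least $1-N/W$.

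The simulated output does not depend on $z_d$, so its expected mass at $z$ is at most $1/W$. For $\hat w=Q_\cL\hat x$ we conclude that $\E\hat w(z)\le(N+1)/W$. By \eqref{eq:hard},
\[
\frac{\E f(\hat x)}{\lambda_\ell\,d\ln W}\ge\frac{\beta\bigl(1-(N+1)/W\bigr)-1}{d\ln W}\ \longrightarrow\ \frac{q-2}{Nq+1}\qquad(W\to\infty).
\]
Choosing first $q$ and then $W$ large proves the bound on average over $z$, and hence for some $z$.

If $N$ bounds only the expected number of queries, use the family for $2N$ and cut off the simulation after $2N$ counted queries. The true run exceeds this number with probability at most $\frac12$. Thus $\E\hat w(z)\le\frac12+(2N+1)/W$, and the same computation gives the factor $\frac14$.
\end{proof}

Algorithm~\ref{alg} uses exactly $k$ fine gradients in $k$ cycles, and $\Lambda\to2\delta_0$ as $m_1\to\infty$. For $\cL\ge1$ and $\delta_j$ as in the theorem, the best dimension-free guarantee with $k$ fine gradients therefore has the exact value $2\delta_0D_\vphi(x^*,x^0)/k$. If all $m_j\ge2$, then $k$ cycles make at most $2kM_\ell$ queries to the levels $0,\dots,\ell$ in expectation. With the same budgets on all levels, no method improves \eqref{eq:sublinear} by more than a constant multiple of $\Lambda/\max_\ell(\lambda_\ell/M_\ell)$. This ratio is at most $\cL+1$, and it is bounded independently of $\cL$ when the terms of $\Lambda$ decay geometrically.

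\section{Application to deconvolution}\label{sec:app}

We estimate $\Lambda$ for the two Kullback--Leibler objectives considered in \cite{EP}, with a blur operator as the forward model.

\subsection*{Setup}
Divide the unit square into $n=h^{-2}$ pixels, where $1/h$ is a power of two. Let $\chi>0$ be a point spread function on $[-1,1]^2$ such that $\ln\chi$ is $\Gamma$-Lipschitz in the maximum norm, with $1\le\Gamma\le1/h$. Untruncated Gaussian and Moffat profiles are examples, once the grid is fine enough. For the blur matrix $A=A_0$ defined below and data $b>0$, we consider
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $f(x)=\KL(Ax,b)$, with the negative entropy on the orthant or the simplex, or with the Fermi--Dirac entropy on $[0,1]^n$, and $L=\|A\|_1$;
\item $f(x)=\KL(b,Ax)$, with the log-barrier on the orthant, and $L=\|b\|_1$.
\end{enumerate}
These relative smoothness constants are from \cite[Lemmas 7 and 8]{BBT}.

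\subsection*{Multilevel structure}
Level $\ell$ has pixel width $h_\ell=2^\ell h$ and pixel centers $c_i^\ell$. The coarsest level is determined by $\frac12<\Gamma h_\cL\le1$. The restriction $R_\ell$ sums blocks of $2\times2$ pixels. The objective $f_\ell$ has the same form as $f$, with
\[
(A_\ell)_{ij}=h_\ell^2\,\chi(c_i^\ell-c_j^\ell),\qquad b_\ell=Q_\ell b.
\]
For the negative entropy we take $\Phi_\ell$ as in Proposition~\ref{prop:entropy}, and otherwise $\Phi_\ell=\vphi$.

\begin{corollary}\label{cor:deconv}
In both cases Assumption~\ref{ass:C} holds with $\delta_\ell=2e\Gamma h_\ell L$. For $m_1=\dots=m_\cL=3$, Theorem~\ref{thm:main} holds with
\[
\Lambda\le\frac{12e\,\Gamma}{\sqrt n}\,L .
\]
\end{corollary}

\begin{proof}
Let $\ell<\cL$ and $\tilde A=\frac14P_\ell A_{\ell+1}R_\ell$. A pixel center has distance $h_\ell/2$ from the center of its block in the maximum norm. Hence $|\ln(\tilde A_{ij}/(A_\ell)_{ij})|\le\Gamma h_\ell$. Since $\|\tilde A\|_1=\|A_{\ell+1}\|_1$ and $\sum_{\ell<\cL}\Gamma h_\ell\le1$, we get $\|A_j\|_1\le e\|A\|_1$ on all levels. Also $\|b_j\|_1=\|b\|_1$.

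The matrix $\tilde A$ contains each row of $A_{\ell+1}R_\ell$ four times, scaled by $\frac14$. By the formulas \eqref{eq:hessians}, $f_{\ell+1}\circ R_\ell$ has the same Hessian as the objective with matrix $\tilde A$ and data $b_\ell$. Lemma~\ref{lem:perturb} and integration along segments therefore give
\[
|D_{F_\ell}-D_{F_{\ell+1}}|\le2e\Gamma h_\ell L\,D_{\vphi_\ell\circ Q_\ell}.
\]
Here $\vphi_\ell$ is the negative entropy in case (a), where boundary points are covered by continuity, and the log-barrier in case (b). The inequality also holds for $\ell=\cL$, because $f_\cL$ is $eL$-smooth relative to $\vphi_\cL$ and $2\Gamma h_\cL>1$.

It remains to check $D_{\vphi_\ell\circ Q_\ell}\le D_\vphi$. In case (a) this follows from Proposition~\ref{prop:entropy} and the fact that the Fermi--Dirac divergence dominates $\KL$. In case (b) it follows from the Hessian bound $(\sum_jv_j)^2/(\sum_jx_j)^2\le\sum_jv_j^2/x_j^2$ on each block. Finally,
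\[
\Lambda\le4e\Gamma hL\sum_{\ell\ge0}(2/3)^\ell=12e\Gamma hL.\qedhere
\]
\end{proof}

\subsection*{Cost of a cycle}
Suppose that a gradient on level $\ell$ costs at most $4^{-\ell}$ fine gradients, as in the usual operation counts for dense or FFT-based products. The expected gradient work per cycle is then at most $\sum_\ell(3/4)^\ell\le4$ fine gradients.

For the negative entropy, Proposition~\ref{prop:entropy} shows that the remaining expected work is $O(n)$. At a fixed point spread function, the work needed to guarantee a given expected accuracy is thus smaller than the BPGD bound by a factor of order $\sqrt n$, down to the cost of a single cycle.

For the other two reference functions the saving in gradient work is the same, but a cycle also performs on average $3^\cL\le n^{0.8}$ entrywise updates of length $n$. This is of lower order when $A$ is applied as a dense matrix. It can dominate when $A$ is applied by FFT.

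\section{Conclusion}
With a Bregman proximal term in the coarse models and geometric loop lengths, a multilevel cycle satisfies the inequality of an exact proximal point step in expectation. This removes the PL condition from the convergence theory and replaces $L$ by the constant $\Lambda$, each term of which is necessary. The gain depends on an accurate hierarchy; our deconvolution estimate requires a positive blur that is resolved by many pixels, and we have not tested the method numerically. We do not know whether Theorem~\ref{thm:main} holds for a deterministic cycle with the same numbers of gradient evaluations.

\appendix
\section{Perturbations of Kullback--Leibler objectives}

Let $A$ be a positive matrix with rows $a_i$, and let $x>0$. The Hessian forms of $\KL(Ax,b)$ and $\KL(b,Ax)$ in a direction $v$ are, respectively,
\begin{equation}\label{eq:hessians}
H_1(A)=\sum_i\frac{\la a_i,v\ra^2}{\la a_i,x\ra},\qquad H_2(A)=\sum_ib_i\frac{\la a_i,v\ra^2}{\la a_i,x\ra^2}.
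\end{equation}

\begin{lemma}\label{lem:perturb}
If $A$ and $\tilde A$ are positive and $|\ln(\tilde A_{ij}/A_{ij})|\le\varepsilon$ for all $i,j$, then
\begin{align*}
|H_1(A)-H_1(\tilde A)|&\le2\varepsilon\max\{\|A\|_1,\|\tilde A\|_1\}\sum_j\frac{v_j^2}{x_j},\\
|H_2(A)-H_2(\tilde A)|&\le\varepsilon\|b\|_1\sum_j\frac{v_j^2}{x_j^2}.
\end{align*}
\end{lemma}

\begin{proof}
For $t\in[0,1]$ let $A(t)$ have the entries $A_{ij}^{1-t}\tilde A_{ij}^t$. By the inequality of arithmetic and geometric means, $\|A(t)\|_1\le\max\{\|A\|_1,\|\tilde A\|_1\}$. A row $a=a(t)$ satisfies $\dot a_j=k_ja_j$ with $|k_j|\le\varepsilon$. Put
\[
\pi_j=\frac{a_jx_j}{\la a,x\ra},\qquad s_j=\frac{v_j}{x_j},\qquad\bar s=\sum_j\pi_js_j,\qquad\varsigma^2=\sum_j\pi_j(s_j-\bar s)^2 .
\]
Then $\bar s=\la a,v\ra/\la a,x\ra$ and $\bar s^2+\varsigma^2=\sum_j\pi_js_j^2$. Differentiation gives
\[
\Bigl|\frac d{dt}\frac{\la a,v\ra^2}{\la a,x\ra}\Bigr|=\la a,x\ra\Bigl|\sum_j\pi_jk_j\bigl(s_j^2-(s_j-\bar s)^2\bigr)\Bigr|\le2\varepsilon\sum_ja_j\frac{v_j^2}{x_j}
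\]
and
\[
\Bigl|\frac d{dt}\bar s^2\Bigr|=2\Bigl|\bar s\sum_j\pi_jk_j(s_j-\bar s)\Bigr|\le2\varepsilon|\bar s|\varsigma\le\varepsilon\sum_j\pi_js_j^2\le\varepsilon\sum_j\frac{v_j^2}{x_j^2}.
\]
Sum over the rows, with weights $b_i$ in the second case, and integrate over $t$.
\end{proof}

\end{document}
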